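# A Short Proof of the Rate of Convergence to Capacity for Sampled Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem of Tope and Morris for a probably approximately correct (PAC) lower bound on the capacity of an unknown discrete memoryless channel (DMC). Fix the finite alphabets and the confidence level, probe all inputs equally often, and re-evaluate the bound whenever the number of probes $N$ doubles. With the prescribed confidence, every re-evaluation is at most the capacity and within $O(\sqrt{\log\log N/N})$ of it. This implies their rate $O(\sqrt{\log\log N\,\log N/N})$. The proof rests on two one-variable integral estimates, one for a Pólya urn and one for entropy. We also show that their rule for permanently discarding inputs can prevent convergence, and that a rule which only suspends inputs keeps the rate.**

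## I. Introduction

A transmitter that does not know its channel must infer a safe communication rate from probes. Tope and Morris [1] studied how quickly such a rate approaches capacity when it is recomputed as the probes accumulate.

In their scenario, Alice sends values from a finite set $\mathcal X$, and Bob observes values in a finite set $\mathcal Y$ of size $k\ge2$. Each use of input $x$ returns an independent draw from an unknown probability mass function (*pmf*) $\mathbf w_x$. The channel law is $\underline{\mathbf w}=[\mathbf w_x]_{x\in\mathcal X}$, and its capacity is $C$. Alice and Bob surround each empirical *pmf* with a Kullback-Leibler (KL) sub-levelset and adopt the smallest capacity $R_L$ consistent with these sets. The main theorem of [1] says that, with high probability, all re-evaluations along a doubling schedule satisfy

$$0\le C-R_L=O\Big(\sqrt{\log\log N\,\log N/N}\Big).\tag{1}$$

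The argument in [1] imports a sub-levelset bound obtained from halfspace deviations in [2]. It then passes to the L1-norm and applies an entropy continuity bound [4, Thm. 17.3.3]. For sets of size $\xi$, this gives an error of order $\sqrt\xi\log(1/\xi)$, which on substitution is a factor $\sqrt{\log N}$ larger than Eq. 1. For a single batch of samples, the order $\sqrt{\log\log N/N}$ is announced in [3], and Egger et al. [5] prove a confidence interval of order $\log N/\sqrt N$ from the dual formula for capacity.

Both of our estimates have known counterparts. Agrawal [6] proves a sharper form of Theorem II.1 by induction on the alphabet and a separate analysis of the binomial case, for which he notes that Hoeffding's inequality gives a shortcut. Sekatski et al. [7] and Liu et al. [8] prove that entropy is Lipschitz in angular distance, which gives Theorem III.1 up to the constant. They differentiate along a great circle and construct a concave majorant to bound the derivative.

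Our contribution is a more direct route. Apart from one-variable calculus, it uses only convexity, the Cauchy-Schwarz and Markov inequalities, and the union bound. The urn argument is an instance of the method of mixtures (see Robbins [9] and Kaufmann and Koolen [10]), with a Dirichlet mixture as in universal coding [11]. The sub-levelsets and the doubling schedule are those of [1].

This paper: (1) proves Eq. 1 without the factor $\sqrt{\log N}$, including the sub-levelset bound on which it depends, and (2) corrects the selective sampling rule of [1]. Sections II and III contain the entire proof of the main theorem. Section IV treats selective sampling, Section V recovers the remaining bounds of [1], and Section VI concludes.

## II. Sub-levelsets for the Compound Channel

Information is measured in nats. We write $H$ for entropy, $D$ for KL divergence, and

$$I(\mathbf u,\underline{\mathbf w})=H\Big(\sum_xu_x\mathbf w_x\Big)-\sum_xu_xH(\mathbf w_x),\qquad C(\underline{\mathbf w})=\max_{\mathbf u}I(\mathbf u,\underline{\mathbf w}).\tag{2}$$

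Given empirical *pmf*s $\hat{\mathbf w}_x$ and sizes $\xi_x$, the compound channel and its rate [1, Eqs. 5 and 15] are

$$\Gamma\triangleq\{\underline{\mathbf w}':D(\hat{\mathbf w}_x\|\mathbf w'_x)\le\xi_x\ \ \forall x\},\qquad R_L\triangleq\min_{\underline{\mathbf w}'\in\Gamma}C(\underline{\mathbf w}').\tag{3}$$

We first find sizes for which $\Gamma$ contains the true law.

**Theorem II.1** *Urn Bound. Let $\hat{\mathbf w}$ be the empirical pmf of $n\ge1$ independent draws from a pmf $\mathbf w$ on $\mathcal Y$. For every $t\ge0$,*

$$\mathbb P\{nD(\hat{\mathbf w}\|\mathbf w)>3k+t\}\le e^{-2t/3}.\tag{4}$$

*Proof.* Consider an urn in which each output $y$ starts with weight $nw_y+6$. At each step an output is drawn in proportion to its weight, and that weight is increased by 6. Let $Q$ be the probability that the urn produces the observed sequence, and let $P$ be its true probability. Since $Q$ sums to one over all sequences, $\mathbb E[Q/P]\le1$.

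For each observed value $y$, let $m_y=n\hat w_y$ and $r_y=\hat w_y/w_y$. The $j$th occurrence of $y$ is drawn at weight $nw_y+6j$, and the total weight after $j$ draws is $n+6j+6k$. Dividing by $P=\prod_yw_y^{m_y}$ gives

$$\frac QP=\frac{\prod_y\prod_{j=1}^{m_y}(1+6r_yj/m_y)}{\prod_{j=0}^{n-1}(1+6j/n+6k/n)}.$$

After taking logarithms, the numerator gives right Riemann sums of increasing functions and the denominator gives a left one. Since $\sum_ym_y=n$,

$$\ln\frac QP\ge\int_0^1\Big[\sum_ym_y\ln\frac{1+6sr_y}{1+6s}-n\ln\Big(1+\frac{6k/n}{1+6s}\Big)\Big]ds.$$

By concavity, the first logarithm in the integrand is at least $\frac{6s}{1+6s}\ln r_y$, and the second is at most $\frac{6k/n}{1+6s}$. Writing $Z=\sum_ym_y\ln r_y=nD(\hat{\mathbf w}\|\mathbf w)\ge0$ and using $\ln7<2$, we get

$$\ln\frac QP\ge\int_0^1\frac{6sZ-6k}{1+6s}\,ds=\Big(1-\frac{\ln7}6\Big)Z-k\ln7\ge\frac23(Z-3k).$$

Markov's inequality for $Q/P$ now gives Eq. 4. □

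Fix $\delta\in(0,1)$ and put $\delta_\Gamma=\delta/|\mathcal X|$. Each input is re-evaluated at predetermined sample counts $n_0<n_1<\cdots$, which may differ between inputs. At stage $\tau$, define the size

$$\xi^*_\tau\triangleq\frac1{n_\tau}\Big(3k+\frac32\ln\frac4{\delta_\Gamma}+2\ln(\tau+1)\Big).\tag{5}$$

We may regard the successive outputs for each input as an i.i.d. sequence drawn in advance, so the order of probing is immaterial. Let $\mathcal E$ be the event that $D(\hat{\mathbf w}_x\|\mathbf w_x)\le\xi_\tau^*$ for every input and every stage. By Eq. 4 and the union bound,

$$\mathbb P\{\mathcal E\text{ fails}\}\le\frac\delta4\sum_{\tau\ge0}(\tau+1)^{-4/3}\le\delta.\tag{6}$$

The size used in [1, Eq. 14], for $n_\tau\ge2$, is given by

$$\begin{aligned}n_\tau\xi_\tau^{\rm loglog}={}&\tfrac12\ln(2k)+\tfrac32\ln\frac2{\delta_\Gamma}+\ln\frac{\pi^2(\tau+1)^2}{6\delta_\Gamma}\\&+k\ln\big(\log_2\log_2n_\tau+\kappa_1\sqrt k+\log_2(24k)+2\big),\end{aligned}$$

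where $\kappa_1=2\sqrt{24}(1+\sqrt2)$. (We place the re-evaluation term under the factor $1/n_\tau$, as in [1, Eq. 12]. Otherwise the size is larger and does not tend to zero.) Since $\kappa_1>e^3$, $2k\ge4$ and $\pi^2/6>\sqrt2$, we have $\xi_\tau^{\rm loglog}\ge\xi_\tau^*$. Thus Eq. 4 also proves the sub-levelset bound [1, Thm. II.2].

## III. Bounding the gap to channel capacity

Put $L\triangleq2+\ln k$.

**Theorem III.1** *Entropy Bound. For all pmfs $\mathbf p,\mathbf q$ on $\mathcal Y$,*

$$|H(\mathbf p)-H(\mathbf q)|\le L\sqrt{D(\mathbf p\|\mathbf q)}.$$

*Proof.* Let $h=\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|_2$. Cauchy-Schwarz and $\ln s\le s-1$ give the standard inequalities

$$\begin{aligned}\|\mathbf p-\mathbf q\|_1&\le h\,\|\sqrt{\mathbf p}+\sqrt{\mathbf q}\|_2\le2h,\\D(\mathbf p\|\mathbf q)&=-2\sum_{y:\,p_y>0}p_y\ln\sqrt{q_y/p_y}\ge2-2\sum_y\sqrt{p_yq_y}=h^2.\end{aligned}\tag{7}$$

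The function $\ln(1/t)$ is nonnegative on $(0,1]$ and has antiderivative $t-t\ln t$. Hence

$$H(\mathbf p)-H(\mathbf q)=\sum_y\int_{q_y}^{p_y}\ln\frac1t\,dt\le\sum_{y:\,p_y>q_y}\int_{q_y}^{p_y}\ln\frac1t\,dt.\tag{8}$$

Since $\ln s\le\sqrt s$, we have $\ln(1/t)\le\ln k+1/\sqrt{kt}$. Integrating and using Cauchy-Schwarz, the last sum is at most

$$\frac{\ln k}2\|\mathbf p-\mathbf q\|_1+\frac2{\sqrt k}\sum_y\big|\sqrt{p_y}-\sqrt{q_y}\big|\le Lh.$$

As $h$ is symmetric, the same bound holds for $H(\mathbf q)-H(\mathbf p)$. Finally, $h\le\sqrt{D(\mathbf p\|\mathbf q)}$ by Eq. 7. □

**Theorem III.2** *Convergence to Capacity. Consider any DMC with finite alphabets, and suppose each sub-levelset has size at least $\xi_\tau^*$ at its stage $\tau$. With probability at least $1-\delta$, the following hold at all times after every input has reached stage 0. For every input pmf $\mathbf u$ and every $\underline{\mathbf w}'\in\Gamma$,*

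$$|I(\mathbf u,\underline{\mathbf w})-I(\mathbf u,\underline{\mathbf w}')|\le4L\sqrt{\textstyle\sum_xu_x\xi_x},\tag{9}$$

*and*

$$C-4L\sqrt{\max_x\xi_x}\ \le\ \max_{\mathbf u}\min_{\underline{\mathbf w}'\in\Gamma}I(\mathbf u,\underline{\mathbf w}')\ \le\ R_L\ \le\ C.\tag{10}$$

*In particular, suppose every input has $n_\tau=2^\tau n_0$ samples with $n_0\ge2$, so that $N=|\mathcal X|n_\tau$, and the size is $\xi_\tau^*$ or $\xi_\tau^{\rm loglog}$. Then*

$$0\le C-R_L=O\Big(\sqrt{\log\log N/N}\Big),\tag{11}$$

*with a constant depending only on $|\mathcal X|$, $k$ and $\delta$.*

*Proof.* Let $\bar\xi=\sum_xu_x\xi_x$ and $\underline{\mathbf w}'\in\Gamma$. Convexity of $D$ gives $D(\sum_xu_x\hat{\mathbf w}_x\|\sum_xu_x\mathbf w'_x)\le\bar\xi$. Applying Theorem III.1 to each entropy in Eq. 2,

$$|I(\mathbf u,\hat{\underline{\mathbf w}})-I(\mathbf u,\underline{\mathbf w}')|\le L\sqrt{\bar\xi}+L\sum_xu_x\sqrt{\xi_x}\le2L\sqrt{\bar\xi}.$$

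So Eq. 9 holds for any two laws in $\Gamma$, whatever its centers and sizes. On $\mathcal E$, which has probability at least $1-\delta$, the true law is always in $\Gamma$. This gives Eq. 9 and $R_L\le C$.

Taking a capacity-achieving $\mathbf u$ in Eq. 9 gives the first inequality of Eq. 10, and the second is $\max\min\le\min\max$. On the doubling schedule $\tau\le\log_2N$, so both sizes are $O(\log\log N/N)$, and Eq. 11 follows. □

This completes the proof of the main theorem.

## IV. Selective channel sampling

Tope and Morris also propose saving probes by dropping inputs that appear useless. Their rule need not preserve convergence, so we prove the guarantee for a modified rule.

We need one textbook fact. If $\mathbf u'$ achieves the capacity of $\underline{\mathbf w}'$ and has output *pmf* $\mathbf v'$, then $D(\mathbf w'_x\|\mathbf v')\le C(\underline{\mathbf w}')$ for all $x$ [12, Thm. 4.5.1]. The identity $\sum_xu'_xD(\mathbf w'_x\|\mathbf v)=C(\underline{\mathbf w}')+D(\mathbf v'\|\mathbf v)$ then shows that, for every *pmf* $\mathbf v$,

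$$\max_xD(\mathbf w'_x\|\mathbf v)\ge C(\underline{\mathbf w}'),\quad\text{with equality exactly when }\mathbf v=\mathbf v'.\tag{12}$$

Let $\underline{\mathbf w}^-$ be an exact minimizer in Eq. 3. Let $\mathbf v^-$ and $\mathbf v^*$ be the capacity-achieving output *pmf*s of $\underline{\mathbf w}^-$ and $\underline{\mathbf w}$. In each doubling round, [1, Algorithm 2] permanently removes $x$ from the channel if $D(\hat{\mathbf w}_x\|\mathbf v^-)<R_L-2\Delta_R$. Its sizes and its margin $\Delta_R$ tend to zero.

**Theorem IV.1** *Failure of Permanent Removal. Fix the parameters of [1, Algorithm 2] and run it without stopping. For every $\epsilon\in(0,1)$ there is a channel with three inputs and three outputs on which, with probability at least $1-\epsilon$, all sufficiently late rounds have $R_L\le\ln2<C$.*

*Proof.* Take

$$\mathbf w_1=(1,0,0),\qquad\mathbf w_2=(0,1,0),\qquad\mathbf w_3=\big(\tfrac{1-\gamma}2,\tfrac{1-\gamma}2,\gamma\big).$$

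First let $\gamma=0$, so that $C=\ln2$ and $\mathbf v^*=(\frac12,\frac12,0)$. On almost every run with no removal, the law of large numbers and Eq. 7 give $\underline{\mathbf w}^-\to\underline{\mathbf w}$. Continuity of $I$ and uniqueness of $\mathbf v^*$ then give $R_L\to\ln2$ and $\mathbf v^-\to\mathbf v^*$. The third output never occurs, so $D(\hat{\mathbf w}_3\|\mathbf v^-)\to0$, which forces a removal. Thus some input is removed almost surely. Choose $M$ so that this happens within $M$ probes with probability at least $1-\epsilon/2$.

Now let $\gamma=\epsilon/(2M)$. The runs on the two channels can be coupled to agree on their first $M$ probes except with probability at most $M\gamma=\epsilon/2$. So an input is removed with probability at least $1-\epsilon$. At most two inputs then remain, and $R_L\le\ln2$ thereafter.

However, $C>\ln2$ by Eq. 12. Indeed, only $\mathbf v=(\frac12,\frac12,0)$ has $D(\mathbf w_x\|\mathbf v)\le\ln2$ for both $x=1$ and $x=2$, and it has $D(\mathbf w_3\|\mathbf v)=\infty$. □

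The remedy is to keep testing every input, as upper confidence bound methods do [13]. Use $n_\tau=2^\tau n_0$ and the sizes $\xi^*_\tau$, and let $N_x$ be the current sample count of input $x$. Define

$$U_x\triangleq D(\hat{\mathbf w}_x\|\mathbf v^-)+\Big(L+\ln\frac1{\min_yv^-_y}\Big)\sqrt{\xi_x},$$

with $U_x=\infty$ if $\mathbf v^-$ has a zero entry. Since $D(\mathbf p\|\mathbf v)=-H(\mathbf p)+\sum_yp_y\ln(1/v_y)$, Theorem III.1 and Eq. 7 show that $D(\mathbf w_x\|\mathbf v^-)\le U_x$ on $\mathcal E$.

**Algorithm 1** Channel sampling with suspension

1. Probe each input $n_0$ times, and set $\tau\leftarrow0$.
2. Compute $\underline{\mathbf w}^-$, $\mathbf v^-$ and $R_L$ from all $|\mathcal X|$ sub-levelsets.
3. Set $A\leftarrow\{x:N_x<n_\tau\text{ and }U_x>R_L\}$.
4. If $A\ne\emptyset$, probe each $x\in A$ until $N_x=n_\tau$, and go to step 2.
5. Report $R_L$ for round $\tau$, set $\tau\leftarrow\tau+1$, and go to step 2.

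Every round ends, because an input enters $A$ at most once per round.

**Theorem IV.2** *Sampling Bound. On the event $\mathcal E$, Algorithm 1 has the following properties.*

*(a) The report for round $\tau$ uses $N\le|\mathcal X|n_\tau$ probes in total and satisfies $0\le C-R_L\le4L\sqrt{\xi^*_\tau}$. Hence Eq. 11 holds for the reports.*

*(b) If $\mathbf v^*$ has no zero entry, then every input outside $\mathcal X^*\triangleq\{x:D(\mathbf w_x\|\mathbf v^*)=C\}$ is probed only finitely often. Hence $\limsup_\tau N/n_\tau\le|\mathcal X^*|$.*

*Proof.* (a) No input has more than $n_\tau$ samples, and $R_L\le C$ on $\mathcal E$. At the report, set $\mathbf w'_x=\mathbf w_x^-$ if $N_x=n_\tau$, and $\mathbf w'_x=\mathbf w_x$ otherwise. Then $D(\mathbf w'_x\|\mathbf v^-)\le R_L$ for all $x$. This follows from Eq. 12 in the first case and from $U_x\le R_L$ in the second. Hence $C(\underline{\mathbf w}')\le R_L$ by Eq. 12.

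Now apply Eq. 9, giving each input of the second kind the center $\mathbf w_x$ and size zero. This yields $C\le C(\underline{\mathbf w}')+4L\sqrt{\xi_\tau^*}$.

(b) Take limits along successive executions of step 2. An input probed infinitely often has $\xi_x\to0$, so $\hat{\mathbf w}_x$ and $\mathbf w_x^-$ tend to $\mathbf w_x$, while $D(\mathbf w_x^-\|\mathbf v^-)\le R_L$. Any other input eventually satisfies $D(\mathbf w_x\|\mathbf v^-)\le U_x\le R_L$.

By lower semicontinuity of $D$, every limit point $(\mathbf v,R)$ of $(\mathbf v^-,R_L)$ therefore has $\max_xD(\mathbf w_x\|\mathbf v)\le R\le C$. Eq. 12 forces $(\mathbf v^-,R_L)\to(\mathbf v^*,C)$.

If $x$ is probed infinitely often, then $U_x>R_L$ infinitely often. Also $U_x\to D(\mathbf w_x\|\mathbf v^*)$, because $\mathbf v^*$ is positive. Thus $x\in\mathcal X^*$. □

## V. Results

We now recover the other quantitative statements of [1].

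*Sanov size.* The method of types gives $\mathbb P\{D(\hat{\mathbf w}\|\mathbf w)>\xi\}\le(n+1)^ke^{-n\xi}$ [4, Thm. 11.2.1]. As in [1, Eq. 12], a union bound then validates the size

$$\xi^{\log}=\frac1n\Big((k+2)\ln(n+1)+\ln\frac{\pi^2}{6\delta_\Gamma}\Big)$$

for all $n$ at once. With equal sample counts, Eq. 9 gives $C-R_L=O(\sqrt{\log N/N})$. This implies the rate $O(\log N/\sqrt N)$ stated in [1].

*Explicit bound.* Put $\Xi(\rho)=\rho\ln(k/\rho)$ and $\rho_x=2\sqrt{2\xi_x}$. The bound in [1, Eq. 28] is $\Xi(\sum_xu_x\rho_x)+\sum_xu_x\Xi(\rho_x)$, and the continuity theorem used there requires $\rho_x\le\frac12$. In that range it also follows from Eq. 8.

Indeed, if $\|\mathbf p-\mathbf q\|_1\le\rho\le\frac12$, the last sum in Eq. 8 involves at most $k-1$ intervals of total length at most $\rho/2$. Moving each interval to start at zero, and then using concavity and symmetry, gives

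$$|H(\mathbf p)-H(\mathbf q)|\le\frac\rho2\ln\frac{2e(k-1)}\rho\le\Xi(\rho),$$

since $2e\rho(k-1)\le k^2$. Pinsker's inequality, $\|\mathbf p-\mathbf q\|_1\le\sqrt{2D(\mathbf p\|\mathbf q)}$, gives $\|\mathbf w_x-\mathbf w'_x\|_1\le\rho_x$ for two laws in $\Gamma$. Their output *pmf*s are then within $\sum_xu_x\rho_x$, and Eq. 2 yields the stated bound.

For a numerical comparison, take $|\mathcal X|=100$, $k=4$, $\delta=10^{-4}$ and $n_0=100$, as in [1], and let $\tau=20$. That bound with $\xi_\tau^{\rm loglog}$ is about $0.032$ nats. Eq. 10 with $\xi^*_\tau$ gives about $0.0085$ nats.

*Probe savings.* Uniform sampling uses $|\mathcal X|n_\tau$ probes to certify the gap $4L\sqrt{\xi_\tau^*}$ by Eq. 10. Suppose $\mathbf v^*$ is positive and $|\mathcal X^*|\le|\mathcal Y|$. By Theorem IV.2, on $\mathcal E$, Algorithm 1 asymptotically reduces this count by a factor of at least $|\mathcal X|/|\mathcal Y|$. This is the factor suggested by the simulations in [1].

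## VI. Conclusions and Future Work

The convergence theorem of Tope and Morris follows from two elementary integrals. The first compares the sample with a Pólya urn and shows that the sub-levelsets contain the channel law. The second shows that entropy varies by $O(\sqrt\xi)$ across a set of size $\xi$. Together they give the rate $O(\sqrt{\log\log N/N})$ for every finite DMC under uniform sampling on a doubling schedule.

The same rate holds when inputs are suspended as in Algorithm 1, but convergence can fail under the permanent removal rule of [1]. Our bound on the probe savings is asymptotic and assumes a positive $\mathbf v^*$. A finite-sample version in terms of the gaps $C-D(\mathbf w_x\|\mathbf v^*)$ is left for future work.
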